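# The Reset Guarantee of Boosting for Reinforcement Learning Needs $\varepsilon^{-3}$ Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Reductions of reinforcement learning to weak or strong supervised learning return a policy whose suboptimality is at most a policy-completeness residual plus $\varepsilon$. Their sample bounds are worse by a factor $1/\varepsilon$ when exploration comes from a reset distribution than when it comes from the policies themselves. Brukhim, Hazan and Singh drew attention to this gap, and later improvements have kept it.

We prove that the gap is inherent. If the residual is at most $\Delta$ and the horizon exceeds a logarithmic threshold, then reaching suboptimality $\Delta+\varepsilon$ with resets takes $\Omega(\Delta\log|\Pi|/\varepsilon^3)$ episodes. It also takes $\Omega(\Delta/\varepsilon)$ rounds of data collection, unless the number of episodes is exponential in the horizon. The bounds hold for every algorithm, even with four actions, a state-aggregation class $\Pi$, and resets drawn from the optimal policy's own state distribution. A variant of Conservative Policy Iteration matches both bounds in $\Delta$, $\varepsilon$ and $\log|\Pi|$, up to logarithms.

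## 1 Introduction

Policy search in a large Markov decision process (MDP) can be reduced to classification over a policy class $\Pi$ [9]. Brukhim, Hazan and Singh [3] showed that a weak classifier suffices. Write $H=1/(1-\gamma)$. Given resets from a distribution $\nu$, their booster returns a policy $\hat\pi$ with

$$V^*-V^{\hat\pi}\le D_\infty H^2\mathcal E_\nu+\varepsilon. \tag{1}$$

Here $D_\infty$ measures how well $\nu$ covers the optimal policy, and $\mathcal E_\nu$ measures how well $\Pi$ can perform greedy steps. They prove a parallel guarantee in an episodic model, where every policy under consideration is assumed to cover the optimal one.

For each kind of learner in [3], the reset bound exceeds the episodic bound by a factor $1/\varepsilon$. With a strong learner the two rates are $\varepsilon^{-4}$ and $\varepsilon^{-3}$. Variance reduction [1] lowers them to $\varepsilon^{-3}$ and $\varepsilon^{-2}$.

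The extra factor has a visible source. The reset analyses first find an approximate stationary point and then deduce (1). Since (1) asks only for a policy of high value, one might expect a direct method to reach it at the usual rate $\varepsilon^{-2}$. We show that no method does.

### 1.1 Challenges and techniques

A lower bound for (1) faces three obstacles.

(a) The target moves with the instance. Making local search harder tends to raise $\mathcal E_\nu$, which makes (1) easier. We must control the residual to within $\varepsilon$, although it is far larger than $\varepsilon$ and is a maximum over all mixtures of policies.

(b) Stationarity is sufficient for (1) but not necessary. The learner may ignore gradients, leave $\Pi$, and output a history-dependent policy.

(c) The learner sees whole trajectories. Any large effect of a hidden parameter on the reward reveals that parameter quickly.

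In our MDP, the completeness error of a policy is bounded by a constant, minus the improvement available at states that $\nu$ covers, plus the greedy error at states that it does not cover. To overcome (a), every policy must therefore have a direction that improves at the covered states and is essentially greedy at the others. We arrange this with a ranked list of monotone tests.

The directions follow a chain of about $\Delta/\varepsilon$ hidden keys. A small bonus at the end of the chain is the only way to meet (1), which settles (b). Until the learner nearly knows the next key, that key changes transition probabilities by only $O(\varepsilon)$, which settles (c).

### 1.2 Our contributions

Let $\Delta$ be a known bound on the residual in (1). Our main result is the lower bound in Theorem 1. Theorem 3 shows that it is tight.

| Guarantee, strong learner | [3] | [1] | Upper bound here | Lower bound here |
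|---|---|---|---|---|
| Episodic | $\varepsilon^{-3}$ | $\varepsilon^{-2}$ | | |
| $\nu$-resets | $\varepsilon^{-4}$ | $\varepsilon^{-3}$ | $\Delta\varepsilon^{-3}$ | $\Delta\varepsilon^{-3}$ |

*Table 1: Episodes per unit of $\log|\Pi|$, for $\Delta$ above a constant multiple of $\varepsilon$. Logarithms and polynomial factors in $H$, $|A|$ and the mismatch coefficients are omitted.*

The lower bound has three consequences. The exponent $3$ cannot be lowered, whatever dependence on the horizon is allowed. Boosting an $\alpha$-weak learner, supervised or online, needs $\Omega(\Delta/(\alpha^2\varepsilon^3))$ episodes. Finally, the outer loop of the booster cannot be collapsed into a few rounds of data collection.

The bound concerns the residual with its stated leading constant. We also determine the cost of relaxing it: allowing a factor $1+1/K$ on the residual costs $\tilde\Theta(K\log|\Pi|/\varepsilon^2)$ episodes.

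### 1.3 Related work

Guarantee (1) goes back to Conservative Policy Iteration (CPI) [9] and its analysis under completeness [15]. The best published rate that we know for it is the $\varepsilon^{-3}$ of Agarwal, Bullins and Singh [1]. Ghai and Singh [5, 6] improve the weak-learning bounds of [3]. Sherman, Koren and Mansour [16] study CPI under gradient domination. Scherrer [14] obtains $\tilde O(1/\varepsilon)$ iterations of CPI, with all-policy concentrability and a larger residual. Our upper bound adapts his error-propagation argument and reuses trajectories in the spirit of [10].

Krishnamurthy, Li and Sekhari [11] and Li [12] prove exponential lower bounds with resets for competing with the best policy in $\Pi$. Those problems allow no completeness residual, whereas (1) is always attainable in polynomially many episodes. The $\varepsilon^{-3}$ lower bounds of Arjevani et al. [2] and Paczolay et al. [13] concern stationary points under black-box gradient feedback. They do not cover observed trajectories or a guarantee on the value. The analogue of our factor $\alpha^{-2}$ for classification appears in [4].

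We borrow the idea of a hidden path whose surroundings flow back to its start from Hirsch, Papadimitriou and Vavasis [7] and from Hubáček and Yogev [8]. Revealing a chain one link at a time is standard in optimization lower bounds [2].

## 2 Preliminaries

**Markov decision process.** An MDP has states $S$, actions $A$, rewards in $[0,1]$, discount $\gamma$ and start distribution $d_0$. We use the usual $Q^\pi$ and $V^\pi(s)$, and write $V^\pi=\mathbb E_{d_0}V^\pi(s)$ and $Q^\pi(s,\pi')=\mathbb E_{a\sim\pi'(s)}Q^\pi(s,a)$. The normalized discounted state distribution of $\pi$ started from $\mu$ is $d^\pi_\mu$. For an optimal policy $\pi^*$, let $d^*=d^{\pi^*}_{d_0}$.

**Coverage and completeness.** Following [3],

$$D_\infty=\Big\|\frac{d^*}{\nu}\Big\|_\infty,\qquad \mathcal E_\nu=\max_{\pi\in\overline\Pi}\ \min_{\pi'\in\Pi}\ \mathbb E_{s\sim d^\pi_\nu}\Big[\max_aQ^\pi(s,a)-Q^\pi(s,\pi')\Big].$$

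The class $\overline\Pi$ is either $\operatorname{conv}\Pi$ or the class of Policy Trees of [3], which are mixtures of projected linear combinations of base policies. Our lower bound holds for both choices. Our upper bound needs only $\operatorname{conv}\Pi$.

**Accessing the MDP.** A learner draws at most $n$ episodes, each started from $d_0$ or $\nu$. Its computation is unrestricted, and it may output any policy, including a history-dependent one. It uses $r$ *rounds* if its episodes form $r$ batches and the policies in each batch depend only on earlier batches.

### 2.1 Weak learning

We normalize linear losses to $[0,1]$, and let $\pi_{\rm Rand}$ be the uniformly random policy. An $\alpha$-weak supervised learner [3] receives $\varepsilon^{-2}\log|\mathcal W|\log(1/\delta)$ examples. With probability $1-\delta$ it returns a policy in the class whose expected loss is at most

$$\alpha\cdot(\text{best loss in the class})+(1-\alpha)\cdot(\text{loss of }\pi_{\rm Rand})+\varepsilon.$$

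An $\alpha$-weak online learner has regret $\sqrt{M\log|\mathcal W|}$ over $M$ steps against the same benchmark. The parameter $\log|\mathcal W|$ measures the complexity of the weak learner.

## 3 Construction & Main Results

The construction has integer parameters $m,T,N$ and $\ell$, where $\ell$ is a multiple of $4$, and a scale $\lambda\le1/2$.

### 3.1 Keys and rules

There are four actions: two *letters* $0,1$ and two *gambles* $g_0,g_1$. Every state carries a *context* in a set $X$ of size $m\ell$. We split $X$ into four *registers* of size $d=m\ell/4$. Three are indexed by $\mathbb Z_3$, and the fourth is the *flag*. Each register is split into blocks of size $m$, giving blocks $X_1,\dots,X_\ell$ in all.

The class $\Pi$ consists of all maps $X\to A$, so $|\Pi|=4^{m\ell}$. A *context policy* is a map $p$ from $X$ to distributions on $A$. Every mixture and every Policy Tree over $\Pi$ is a context policy. For a function $f(x,a)$, let $f(p)$ be its mean when $x$ is uniform on $X$ and $a\sim p(x)$.

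The hidden *keys* are $k_0,\dots,k_{T+2}\in\{0,1\}^d$. We view $k_j$ as a function on register $j\bmod3$. The keys are *separated* if any two differ in at least a third of their coordinates. Define

$$e_j(x,a)=4\cdot\mathbf 1[x\in\text{register }j\bmod 3,\ a\ne k_j(x)],\qquad y_j=e_j+e_{j+1},$$

$$z_b(x,a)=4\cdot\mathbf 1[x\in\text{flag},\ a\ne b]\qquad(b=0,1).$$

Thus $e_j(p)\in[0,1]$ is the rate at which $p$ disagrees with $k_j$.

There are $R=2T+4$ *rules*. They are listed below in increasing rank, from $\operatorname{rk}=1$ to $\operatorname{rk}=R$.

| Rule $\rho$ | Test $t_\rho$ | Aim $\phi_\rho$ |
|---|---|---|
| Up | $0$ | $z_1$ |
| $B_j$, in the order $j=T,\dots,1$ | $20y_j$ | $e_{j-1}+z_0$ |
| Top | $120z_1$ | $y_0$ |
| $B_0$ | $20y_0$ | $z_0$ |
| $F_j$, in the order $j=0,\dots,T$ | $60y_j+4z_0$ | $e_{j+2}$ |

The *cost* of a rule is $c_\rho=\phi_\rho+3t_\rho$. Since the registers are disjoint, $0\le t_\rho\le480$ and $0\le c_\rho\le1440$ pointwise.

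Rule $F_j$ asks a policy that holds $k_j$ and $k_{j+1}$ to write $k_{j+2}$ in its remaining register. The other rules lead every other policy to the start of this chain.

An *exam* has $\ell$ steps. At step $i$ the context $x_i$ is uniform on $X_i$, and the agent answers with an action $a_i$. Rule $\rho$ *fires* if

$$\hat t_\rho:=\frac1\ell\sum_{i=1}^\ell t_\rho(x_i,a_i)\le2.$$

The *winner* $\hat\rho$ is the highest-ranked rule that fires. Up always fires.

### 3.2 The MDP

Let $\kappa=1/(960\cdot1440R)$. Besides the keys, the MDP has a hidden table $\xi:X\times[N]\to\{0,1\}$. Each episode earns a *payoff* $w\in[0,1]$ as follows.

1. **Start, time 0.** The state $(x,u,b)$ is uniform on $X\times[N]\times\{0,1\}$ and has context $x$.
   - The gamble $g_{b\oplus\xi(x,u)}$ leads to a uniformly random probe state.
   - The other gamble gives $w=0$.
   - A letter leads, after one idle step, to an exam with payoff $w=\frac12+\kappa\mathbf 1[\hat\rho=F_T]$.

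2. **Probe, time 1.** The state is $(x_0,b_0)\in X\times\{0,1\}$ and has context $x_0$.
   - The gamble $g_{b_0}$ gives $w=1$, and the other gamble gives $w=0$.
   - A letter $a_0$ leads to an exam with payoff
   $$w=\frac34+\frac1{8R}\Big(\operatorname{rk}(\hat\rho)-\frac{c_{\hat\rho}(x_0,a_0)}{1440}\Big)\in\Big[\frac34,\frac78\Big].$$

3. **Exams, times $2,\dots,\ell+1$.** The state records the type of exam, the pair $(x_0,a_0)$ if there is one, and the exam so far. Episodes whose payoff is already decided pass through idle states, which record only the time and that payoff.

4. **Outcome, time $\ell+2$.** The process enters a good absorbing state with probability $\frac14+\lambda w$, and a bad one otherwise. The reward is $1$ in the good state and $0$ everywhere else.

Idle and absorbing states have an arbitrary fixed context, and actions there have no effect. In both exams the payoff is nondecreasing in the rank of the winner.

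With $G=\gamma^{\ell+2}H$ and $U=\lambda G$, every policy has value

$$V^\pi=G/4+U\,\mathbb E^\pi[w]. \tag{2}$$

An optimal policy wins both gambles and earns $w=1$. Its state distribution $d^*$ depends on neither the keys nor $\xi$. We set $\nu=d^*$, so $D_\infty=1$.

### 3.3 Main results

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\gamma\in(0,1)$, let $m\ge1$, let $\ell$ be a multiple of $4$, and put $G=\gamma^{\ell+2}H$. Suppose that $\varepsilon>0$ and*

$$C_0\varepsilon\le\Delta\le G/8,\qquad \ell\ge C_0\log(mG/\varepsilon).$$

*Then there is a finite family of four-action MDPs, sharing $\nu$ and a class $\Pi$ of size $4^{m\ell}$, each with $D_\infty=1$ and $D_\infty H^2\mathcal E_\nu\le\Delta$. Any learner that attains $V^*-V^{\hat\pi}\le\Delta+\varepsilon$ with probability at least $1/2$ on every member of the family must*

*(a) use at least $c_0G^2\Delta\log|\Pi|/\varepsilon^3$ episodes, and*

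*(b) use at least $c_0\Delta/\varepsilon$ rounds or more than $e^{\ell/200}$ episodes.*

**Corollary 2.** *There is an absolute constant $C_1$ for which the following hold.*

*(i) If $H\ge C_1\log(mH/\varepsilon)$ and $C_1\varepsilon\le\Delta\le H/32$, then (1) requires $\Omega(H^2\Delta\log|\Pi|/\varepsilon^3)$ episodes, for a class with $\log|\Pi|=\Theta(mH)$. It also requires $\Omega(\Delta/\varepsilon)$ rounds or $e^{\Omega(H)}$ episodes.*

*(ii) For each $\eta>0$ there is a fixed $\gamma<1$ for which (1) requires $\Omega(\varepsilon^{-3+\eta})$ episodes as $\varepsilon\to0$, with $|A|=4$, $D_\infty=1$ and $\log|\Pi|=O(\log(1/\varepsilon))$.*

*(iii) In the setting of (i) with $m\ge\alpha^{-2}$, boosting an $\alpha$-weak supervised or online learner to (1) requires $\Omega\big(H^2\Delta\log|\mathcal W|/(\alpha^2\varepsilon^3)\big)$ episodes in the worst case.*

For comparison, [1, Theorem 2] attains the episodic guarantee $C_\infty H\mathcal E_{d_0}+\varepsilon$, where $C_\infty=\max_{\pi\in\operatorname{conv}\Pi}\|d^*/d^\pi_{d_0}\|_\infty$. It uses $\tilde O(\operatorname{poly}(|A|,H)\,C_\infty^2\log|\Pi|/\varepsilon^2)$ episodes, whatever the completeness error. Part (ii) therefore separates the two guarantees.

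**Theorem 3.** *Let $\Pi$ be finite, let $D\ge D_\infty$ be known, let $K\ge1$ be an integer, and let $0<\varepsilon\le H$. There is an algorithm that, with probability $1-\delta$, returns $\hat\pi\in\operatorname{conv}\Pi$ with*

$$V^*-V^{\hat\pi}\le(1+1/K)D_\infty H^2\mathcal E_\nu+3\varepsilon/4.$$

*It uses $\tilde O(|A|H^2K)$ rounds and $\tilde O(|A|^3D^2H^{11}K\log|\Pi|/\varepsilon^2)$ episodes. It accesses $\Pi$ only through cost-sensitive classification.*

Taking $K=\lceil1+4\Delta/\varepsilon\rceil$ gives (1) and matches both parts of Theorem 1 in $\Delta$, $\varepsilon$ and $\log|\Pi|$.

Conversely, a factor $1+1/K$ on a residual of at most $K\varepsilon$ adds at most $\varepsilon$. Apply Theorem 1 with $\Delta=K\varepsilon$, accuracy $2\varepsilon$, and $\ell$ chosen as for Corollary 2(i). This shows that the linear dependence on $K$ is necessary for $2C_1\le K\le H/(32\varepsilon)$.

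## 4 Sketch of the analysis

**A direction for every policy.** Fix a context policy $p$. Call a rule *sure* if $t_\rho(p)\le1$, and *possible* if $t_\rho(p)<3$. The *live* rules are the highest sure rule and the possible rules above it. With high probability, the winner of an exam taken by $p$ is live.

**Lemma 4.** *Suppose the keys are separated. For every context policy $p$ there is $p'\in\Pi$, using only letters, such that every live rule $\rho$ satisfies $t_\rho(p')=0$ and*

$$c_\rho(p)-c_\rho(p')\ge\begin{cases}0&\text{if }F_T\text{ is sure},\\ 1/120&\text{otherwise.}\end{cases}$$

**From directions to completeness.** The condition $t_\rho(p')=0$ makes $p'$ essentially greedy during exams. The drop in cost gives an improvement of about $\kappa$ at the probe. If $F_T$ is sure, $p$ collects the bonus $\kappa$ instead. In either case the residual falls below $U/2$, which is the suboptimality of a policy that misses the bonus.

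**Lemma 5.** *Let $\zeta=2R\exp(-\ell/(2\cdot480^2))$. If the keys are separated, $\ell>960$ and $(2\ell+1)\zeta\le\kappa/2$, then $H^2\mathcal E_\nu\le U(1-\kappa)/2$.*

**The chain must be followed.** To meet (1), the learner has to make $F_T$ fire. A test involving a key is passed only when the answers nearly reproduce that key. Before then, one bit of the key moves the outcome probability by at most $\theta=480\lambda\kappa$.

**Lemma 6.** *Take the parameters of Appendix A, draw the keys independently and uniformly, and fix $\xi$. Let $n_0=\lfloor d/(6400\theta^2)\rfloor$. Suppose a learner uses at most $Tn_0/2$ episodes, or at most $2e^{\ell/200}$ episodes in at most $T$ rounds. Then $F_T$ fires in one of its exams with probability at most $1/50$.*

**The matching algorithm.** We average the error of CPI over a long window of iterates, which preserves the leading constant of the residual. One batch of episodes serves all iterates within a small neighborhood of the current policy.

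## 5 Conclusions

For the guarantee proved in [3], the extra factor $1/\varepsilon$ in the reset model cannot be removed. Its exact size is the ratio of the residual to the accuracy. Three questions remain.

- For weak learners, our lower bound is $\alpha^{-2}\varepsilon^{-3}$ and the online booster of [3] uses $\alpha^{-2}\varepsilon^{-4}$ episodes. Can an efficient booster close this gap?
- Our bounds do not match in $H$, $|A|$ and $D_\infty$. What are the correct powers?
- What is the exact exponent of $1/\varepsilon$ for a fixed discount factor and number of actions?

## A Analysis for the Lower Bound (Proof of Theorem 1)

**Parameters.** Recall that $\kappa$ is determined by $T$. Let $T$ be the largest integer with $\kappa\Delta\ge4\varepsilon$. For large $C_0$ we have $T\ge1$ and $T=\Theta(\Delta/\varepsilon)$. Maximality gives $\kappa\Delta\le8\varepsilon$.

Set $U=2\Delta/(1-\kappa)$ and $\lambda=U/G$. Then

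$$\lambda\le\tfrac12,\qquad 8\varepsilon\le U\kappa\le32\varepsilon,\qquad\theta=\Theta(\varepsilon/G),\qquad n_0=\Theta(m\ell G^2/\varepsilon^2).$$

Both $R$ and $1/\kappa$ are at most $G/\varepsilon$. Since $\ell\ge C_0\log(mG/\varepsilon)$, a large enough $C_0$ ensures that $n_0\ge4$, that the numerical hypotheses of Lemma 5 hold, and that

$$(T+3)^2e^{-d/18}\le\frac1{100},\qquad \big(Tn_0+2e^{\ell/200}\big)(T+3)e^{-\ell/100}\le\frac1{400}. \tag{3}$$

Let $\bar n=Tn_0+e^{\ell/200}$. Choose $N$ so large that $\bar n/N+N^{-1/2}\le\kappa/800$.

The family consists of all choices of $\xi$ and of separated keys. By Lemma 5, each member has $D_\infty H^2\mathcal E_\nu\le\Delta$.

**The learner fails.** Consider a learner that uses at most $Tn_0/2-1$ episodes, or at most $e^{\ell/200}$ episodes in at most $T-1$ rounds. Draw $\xi$ and the keys independently and uniformly. By Hoeffding's inequality and (3), the keys are separated with probability at least $0.99$.

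Let $\hat\beta$ be the probability that the output $\hat\pi$, run from $d_0$, earns the bonus $\kappa$. Apply Lemma 6 to the learner followed by one episode of $\hat\pi$. This gives $\mathbb E\hat\beta\le1/50$, so $\hat\beta\le1/8$ with probability at least $0.84$.

Let $q_+$ and $q_-$ be the probabilities that $\hat\pi$ plays the winning and the losing gamble at the start. Condition on the keys and on the learner's whole run. At most $\bar n$ entries of $\xi$ have been touched, and the others are independent and uniform.

Each entry contributes at most $1/(|X|N)$ in absolute value to $q_+-q_-$. The contributions of untouched entries are independent and symmetric. Hence $\mathbb E|q_+-q_-|\le\bar n/N+N^{-1/2}$, and $q_+-q_-\le\kappa/8$ with probability at least $0.99$.

With probability at least $0.82$, all three events occur. In that case

$$\mathbb E^{\hat\pi}[w]\le q_++\frac{1-q_+-q_-}2+\kappa\hat\beta<\frac12+\frac\kappa4 .$$

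By (2),

$$V^*-V^{\hat\pi}>U\Big(\frac12-\frac\kappa4\Big)=\Delta+\frac{U\kappa}4>\Delta+\varepsilon.$$

So the learner fails with probability above $1/2$ on some member of the family. Substituting the orders of $T$ and $n_0$, and $\log|\Pi|=m\ell\log4$, proves (a) and (b). ∎

**Proof of Corollary 2.** A learner that meets (1) on the family also meets the target $\Delta+\varepsilon$.

(i) Take the largest multiple $\ell$ of $4$ with $\ell+2\le H$. Then $H/4\le G\le H$, and Theorem 1 applies.

(ii) Take $m=1$, let $\ell$ be the least multiple of $4$ above $C_0\log(H/\varepsilon)$, and set $\Delta=G/8$. Then

$$G/\varepsilon\ge\gamma^6(H/\varepsilon)^{1-C_0\log(1/\gamma)},$$

and Theorem 1 gives $\Omega((G/\varepsilon)^3)$ episodes. Choose $\gamma$ with $3C_0\log(1/\gamma)<\min\{\eta,1\}$.

(iii) Use the class $\operatorname{conv}\Pi$ of all context policies. It contains $\pi_{\rm Rand}$, and the bound of Lemma 5 still applies.

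Let the weak learner return $\alpha\pi+(1-\alpha)\pi_{\rm Rand}$. Here $\pi$ is the empirical minimizer over $\Pi$ in the supervised case, and the exponential-weights mixture in the online case. The usual excess loss or regret is then multiplied by $\alpha$, so $\log|\mathcal W|=O(\alpha^2\log|\Pi|)$.

Neither weak learner depends on the instance. A booster combined with either one is therefore a learner to which (i) applies. ∎

## B Analysis for the Upper Bound (Proof of Theorem 3)

Start from $\pi_0\in\Pi$ and iterate $\pi_{t+1}=(1-\eta)\pi_t+\eta\pi'_t$. Write $V_t$, $Q_t$ and $P_t$ for the value function, action-value function and transition matrix of $\pi_t$. Let

$$\operatorname{err}_t(s)=\max_aQ_t(s,a)-Q_t(s,\pi'_t)\in[0,H].$$

**Lemma 7.** *Suppose $\mathbb E_{d_\nu^{\pi_t}}\operatorname{err}_t\le\mathcal E_\nu+\epsilon_0$ for all $t<T_1=(K+1)T_0$. Then*

$$\min_{t\le T_1}(V^*-V^{\pi_t})\le He^{-\eta T_0/H}+(1+1/K)D_\infty H^2(\mathcal E_\nu+\epsilon_0+\eta H^2).$$

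Set

$$\eta=\frac{\varepsilon}{32DH^4},\qquad\epsilon_0=\frac{\varepsilon}{32DH^2},\qquad T_0=\Big\lceil\frac H\eta\log\frac{8H}\varepsilon\Big\rceil.$$

The bound in Lemma 7 is then at most $(1+1/K)D_\infty H^2\mathcal E_\nu+\varepsilon/4$. It remains to compute the $\pi'_t$ and to select a good iterate.

**Phases.** Let $\epsilon_1=H\epsilon_0/4$. Choose $h\ge2$ with $h=O(H\log(2DH/\varepsilon))$ and $\sum_{j\ge h}(j+1)\gamma^j\le\epsilon_1$. Put $\omega=1/(h|A|)$.

Group the iterates into phases of length $\lfloor\omega/\eta\rfloor+1$. There are $\tilde O(|A|H^2K)$ phases. If a phase begins at $\bar\pi$, all its iterates lie in

$$\mathcal C=\operatorname{conv}\big(\{\bar\pi\}\cup\{(1-\omega)\bar\pi+\omega\sigma:\sigma\in\Pi\}\big).$$

At the beginning of the phase, draw $n_1$ episodes of length $h$ from each of $\nu$ and $d_0$, using the policy $\mu=(1-1/h)\bar\pi+\pi_{\rm Rand}/h$. Every $\pi\in\mathcal C$ satisfies $\pi\le\mu/(1-1/h)$ pointwise. A product of at most $h$ ratios $\pi/\mu$ is therefore at most $4$. Also $\mu\ge\omega$.

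**Estimates.** Let $J(\pi,\pi')=H\,\mathbb E_{d_\nu^\pi}Q^\pi(s,\pi')$. Estimate it by averaging, over the episodes from $\nu$,

$$\sum_{i<h}\frac{\pi'(a_i|s_i)}{\mu(a_i|s_i)}\prod_{k<h,\,k\ne i}\frac{\pi(a_k|s_k)}{\mu(a_k|s_k)}\sum_{j=i}^{h-1}\gamma^jr_j\ \in\ [0,4h|A|H^2].$$

The only bias comes from truncation and is at most $\epsilon_1$. Estimate $V^\pi$ from the other episodes by importance weighting in the same way.

Allow a different member of $\mathcal C$ at each of the $h$ steps. Both estimates and their means are affine in each of these members. Their largest deviations are therefore attained at vertices, and there are at most $(|\Pi|+1)^{h+1}$ choices of vertices and of $\pi'\in\Pi$.

Apply Hoeffding's inequality with a union bound over these choices and over the phases. For $n_1=\tilde O(|A|^2D^2H^9\log|\Pi|/\varepsilon^2)$, all estimates are accurate to $2\epsilon_1$ with probability $1-\delta$.

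**The algorithm.** Let $\pi'_t$ maximize the estimate of $J(\pi_t,\cdot)$ over $\Pi$. This is a cost-sensitive classification problem. The maximizer is within $4\epsilon_1=H\epsilon_0$ of optimal for $J(\pi_t,\cdot)$, so the hypothesis of Lemma 7 holds.

Return the iterate with the largest estimated value. This loses at most $4\epsilon_1\le\varepsilon/2$. Each phase is one round, and multiplying $2n_1$ by the number of phases gives the episode count. ∎

## C Proofs of Supporting Claims

### C.1 A direction for every policy (Lemma 4)

Functions without an argument are evaluated at $p$. If $k_i$ and $k_j$ share a register, their relative Hamming distance satisfies

$$\operatorname{dist}(k_i,k_j)\le e_i+e_j, \tag{4}$$

because every action disagrees with at least one of them wherever they differ. Likewise $z_0+z_1\ge1$. We use three facts.

- **(F1)** If $B_i$ and $B_j$ are possible, then $|i-j|\le1$. Otherwise $\{i,i+1\}$ and $\{j,j+1\}$ are disjoint and contain two indices that are equal modulo $3$. Then (4) gives $y_i+y_j\ge1/3$, while both terms are below $3/20$.
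- **(F2)** If $F_j$ is possible, then $y_j<1/20$, so $B_j$ is sure.
- **(F3)** Top and $F_j$ are not both possible, since that would give $z_0+z_1<3/4+1/40$.

For $0\le j\le T$, let $\sigma_j^b\in\Pi$ play $k_j,k_{j+1},k_{j+2}$ on their registers and the letter $b$ on the flag. It makes $y_j$, $y_{j+1}$ and $z_b$ vanish.

Let $\rho_0$ be the highest sure rule. Any other live rule $\rho$ has $t_\rho>1$, and every aim has mean in $[0,2]$. So $t_\rho(p')=0$ already implies $c_\rho(p)-c_\rho(p')\ge3-2=1$. It suffices to make all live tests vanish and to bound the *gain* $c_{\rho_0}(p)-c_{\rho_0}(p')$.

**Case $\rho_0=$ Up.** By (F2), no $F_j$ is possible. By (F1), the possible $B$ rules have indices in some $\{j,j+1\}$. Take $p'=\sigma_j^1$. The gain is $z_1$, which exceeds $1/120$ because Top is not sure.

**Case $\rho_0=B_j$ with $j\ge1$.** The rule $B_{j-1}$ is not sure, so $y_{j-1}>1/20$ and $F_{j-1}$ is not possible. By (F1) and (F2), the other live rules are among $B_{j-1}$, Top, $F_j$ and $F_{j+1}$.

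Suppose first that $F_{j+1}$ is not live. Take $p'=\sigma_{j-1}^b$, where $b=1$ if Top is possible and $b=0$ otherwise. By (F3), all live tests vanish. If $b=1$, then $z_0>1-1/40$. In either case the gain is

$$e_{j-1}+60y_j+z_0-b\ \ge\ y_{j-1}-\tfrac1{40}\ >\ \tfrac1{40}.$$

Suppose instead that $F_{j+1}$ is live. Then $B_{j+1}$ is sure, so neither $B_{j-1}$ nor Top is possible. Take $p'=\sigma_j^0$. By (4),

$$c_{B_j}(p')=\operatorname{dist}(k_{j-1},k_{j+2})\le e_{j-1}+e_{j+2}<e_{j-1}+\tfrac1{20}.$$

Since $F_j$ is not sure, the gain is at least $z_0+60y_j-\frac1{20}\ge\frac14t_{F_j}-\frac1{20}>\frac15$.

**Case $\rho_0=$ Top.** By (F3), only $B_0$ can also be live. Take $p'=\sigma_0^1$. The gain is at least $y_0>1/20$.

**Case $\rho_0=B_0$.** Only $F_0$ and $F_1$ can also be live. Take $p'=\sigma_0^0$. The gain is $z_0+60y_0\ge t_{F_0}/4>1/4$.

**Case $\rho_0=F_j$.** Only $F_{j+1}$ can also be live. Take $p'=\sigma_j^0$, which has zero cost, so the gain is $c_{F_j}\ge0$. If $j<T$, then

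$$1<t_{F_{j+1}}\le t_{F_j}+60e_{j+2}\le60c_{F_j},$$

and the gain exceeds $1/60$. ∎

### C.2 The completeness error (Lemma 5)

Fix a context policy $p$ and take $p'$ from Lemma 4. Let $W(s,a)$ be the expected payoff of playing $a$ at $s$ and then following $p$. Put

$$\operatorname{reg}(s)=\max_aW(s,a)-W(s,p'(s)).$$

This is zero at idle states, and absorbing states contribute no greedy error. At a state of time $\tau$, the greedy error of $p'$ for $Q^p$ is $\gamma^{-\tau}U\operatorname{reg}(s)$.

The distribution $\nu$ puts mass $1-\gamma$ uniformly on start states and mass $(1-\gamma)\gamma$ uniformly on probe states. Its remaining mass is on states from which no start, probe or exam state can be reached. So a start, probe or exam state of time $\tau$ has

$$d_\nu^p(s)=H^{-2}\gamma^\tau\big(P_{\rm start}(s)+P_{\rm probe}(s)\big),$$

where the two terms are the probabilities that $p$ visits $s$ from a uniform start state and from a uniform probe state. It therefore suffices to prove

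$$\sum_s\big(P_{\rm start}(s)+P_{\rm probe}(s)\big)\operatorname{reg}(s)\le\frac{1-\kappa}2. \tag{5}$$

**Exam states.** Under $p$, the pairs $(x_i,a_i)$ are independent of each other and of everything before the exam. Each $\hat t_\rho$ has mean $t_\rho(p)$. By Hoeffding's inequality, the event

$$\mathcal G=\{|\hat t_\rho-t_\rho(p)|\le1/2\text{ for all }\rho\}$$

has probability at least $1-\zeta$.

Changing one answer moves each $\hat t_\rho$ by at most $480/\ell<1/2$. So on $\mathcal G$, even after one change, every sure rule fires and only possible rules fire. In particular, the winner is live.

Fix $i$ and compare two replacements for $a_i$: an arbitrary action $a$, and $p'(x_i)$. On $\mathcal G$, the winner $\rho$ under $a$ is live. Since $t_\rho(p')=0$ and $t_\rho\ge0$, we have $t_\rho(x_i,p'(x_i))=0$. Thus $\rho$ also fires under $p'(x_i)$, and the payoff is at least as large.

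The later answers of $p$ do not depend on $a_i$. Hence the expectation of $\operatorname{reg}$ at step $i$ of either exam is at most $\zeta$. Exam states contribute at most $2\ell\zeta$ to (5).

**Start and probe states.** For every action $a$, define

$$\Phi(x,a)=\frac34+\frac1{8R}\mathbb E\Big[\operatorname{rk}(\hat\rho)-\frac{c_{\hat\rho}(x,a)}{1440}\Big]\in\Big[\frac34,\frac78\Big],$$

where the exam is taken by $p$. Let $\beta=\Pr(\hat\rho=F_T)$. By the definition of $\kappa$,

$$\Phi(p')-\Phi(p)=120\kappa\,\mathbb E\big[c_{\hat\rho}(p)-c_{\hat\rho}(p')\big].$$

If $F_T$ is not sure, Lemma 4 bounds this below by $(1-\zeta)\kappa-\zeta/8$. If $F_T$ is sure, it is at least $-\zeta/8$, and $\beta\ge1-\zeta$. In both cases

$$\Phi(p')-\Phi(p)+\kappa\beta\ge\kappa-\zeta. \tag{6}$$

Let $q$ be the probability that $p$ gambles at a uniform context. The bits $b$ and $b_0$ are uniform and independent of the context, so $p$ wins exactly half of its gambles. Its expected payoff $v$ from a uniform probe state therefore satisfies $v\le\Phi(p)-q/4$.

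At a start state, $\operatorname{reg}=(v-\frac12-\kappa\beta)^+$. Probe states have total weight $1+q/2$ in (5), spread uniformly, and their mean regret is $1-\Phi(p')\le1/4$. Start and probe states together contribute

$$\big(v-\tfrac12-\kappa\beta\big)^++\big(1+\tfrac q2\big)\big(1-\Phi(p')\big).$$

If the first term is zero, this is at most $3/8$. Otherwise, by (6), it is at most

$$\Phi(p)-\frac q4-\frac12-\kappa\beta+1-\Phi(p')+\frac q8\ \le\ \frac12-\kappa+\zeta.$$

Adding $2\ell\zeta$ and using $(2\ell+1)\zeta\le\kappa/2$ and $\kappa\le1/8$ gives (5). ∎

### C.3 The chain must be followed (Lemma 6)

We may assume that every episode runs until absorption. The keys influence only the final transition of an episode, which we call its outcome.

An exam *matches* $k_j$ if its answers differ from $k_j$ on at most a tenth of the $\ell/4$ questions in that register. If $B_j$ or $F_j$ fires, the exam matches both $k_j$ and $k_{j+1}$. The questions are distinct, so Hoeffding's inequality shows that a key independent of the exam is matched with probability at most $e^{-\ell/100}$.

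For $J\ge1$, an outcome *truncated at $J$* is drawn as though $B_j$ and $F_j$ did not fire for any $j\ge J$. It has two properties.

- If no key of index above $J$ is matched, it has the same law as the true outcome.
- It depends only on $k_0,\dots,k_J$ and on at most the single bit $k_{J+1}(x_0)$. That bit enters through the aim of $F_{J-1}$, and changes the outcome probability by at most $4\lambda/(8\cdot1440R)=\theta$.

**Few rounds.** Consider the process in which outcomes in round $i$ are truncated at $i$. The answers in round $i$ are then independent of all keys of index above $i$. By (3) and a union bound, no such key is matched in any round, except with probability $1/400$. On this event the process agrees with the true one, and $k_{T+1}$ is never matched. So $F_T$ never fires.

**Few episodes.** Consider a process with a counter $J$, initially $1$. After the answers of each exam, increase $J$ by one if $k_{J+1}$ is matched. Then draw the outcome truncated at the current $J$. Stop when $J=T+1$.

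This process agrees with the true one until an exam matches a key of index at least $J+2$, where $J$ is the counter before the exam. Such keys are independent of everything so far. By (3), this happens with probability at most $1/400$. Apart from that event, $F_T$ can fire only if the counter reaches $T+1$.

Call the period during which the counter equals $J$ *stage $J$*. Call it *short* if it ends within $n_0$ further episodes. We claim that, given the past, each stage is short with probability at most $1/200$.

Condition on the history at the start of the stage and on $k_0,\dots,k_J$. The key $k=k_{J+1}$ is still uniform. To bound the time of its first match, we may freeze the counter at $J$ forever.

Each outcome now depends on at most one bit of $k$, whose location is observed. The posterior of $k$ therefore remains a product distribution. Let $\psi_x$ be the posterior mean of $2k(x)-1$.

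Suppose an outcome has likelihoods $L_0$ and $L_1$ under the two values of the relevant bit, and predictive probability $L$. All three lie in $[1/4,3/4]$. Bayes' rule changes $\psi_x$ by

$$\frac{(1-\psi_x^2)\,|L_1-L_0|}{2L}\le2\theta.$$

Each $\psi_x$ is a martingale. Hence $Z=\sum_x\psi_x^2$ is a nonnegative submartingale whose mean grows by at most $4\theta^2$ per outcome.

At most $n_0$ outcomes of the stage precede the answers of its $n_0$-th episode. By Doob's inequality, $Z$ reaches $d/4$ during these outcomes with probability at most $16\theta^2n_0/d\le1/400$.

Consider an exam that begins with $Z<d/4$, so the average of $|\psi_x|$ over the register is at most $1/2$. Condition on its earlier questions, its earlier answers, and the bits of $k$ at those questions. The blocks are disjoint, so the answer in a block $X_i$ of this register is wrong with probability at least

$$\frac12\Big(1-\frac1m\sum_{x\in X_i}|\psi_x|\Big).$$

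These bounds are fixed at the start of the exam, and their average is at least $1/4$. By the Azuma–Hoeffding inequality, the exam matches $k$ with probability at most

$$\exp\big(-2\cdot\tfrac\ell4\cdot0.15^2\big)\le e^{-\ell/100}.$$

The stage is therefore short with probability at most $1/400+n_0e^{-\ell/100}\le1/200$, as claimed.

If the counter reaches $T+1$ within $Tn_0/2$ episodes, at least half of the $T$ stages are short. By Markov's inequality, this has probability at most $1/100$. Adding the earlier $1/400$ gives less than $1/50$. ∎

### C.4 Averaging the iterates (Lemma 7)

Inequalities between functions of the state are pointwise. Let

$$\operatorname{adv}_t=\max_aQ_t(\cdot,a)-V_t\ge0,\qquad u_t=(I-\gamma P_{t+1})^{-1}\operatorname{err}_t\ge0.$$

The Bellman equations give

$$V_{t+1}-V_t=\eta(I-\gamma P_{t+1})^{-1}(\operatorname{adv}_t-\operatorname{err}_t)\ge\eta\operatorname{adv}_t-\eta u_t.$$

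Let $P_*$ be the transition matrix of $\pi^*$, and let $f_t=V^{\pi^*}(\cdot)-V_t$. Then $(I-\gamma P_*)f_t=Q_t(\cdot,\pi^*)-V_t\le\operatorname{adv}_t$. Hence

$$f_{t+1}\le Mf_t+\eta u_t,\qquad M=(1-\eta)I+\eta\gamma P_*.$$

The matrix $M$ is nonnegative, with row sums $1-\eta/H$. Unrolling the recursion gives

$$V^*-V^{\pi_t}\le He^{-\eta t/H}+\eta\sum_{i<t}d_0M^{t-1-i}u_i.$$

Moreover,

$$\eta\sum_{k\ge0}d_0M^k=d_0(I-\gamma P_*)^{-1}=Hd^*\le HD_\infty\nu.$$

Average over the $KT_0$ indices $T_0<t\le T_1$. Since $u_i\ge0$,

$$\min_{t\le T_1}(V^*-V^{\pi_t})\le He^{-\eta T_0/H}+\frac{HD_\infty}{KT_0}\sum_{i<T_1}\nu u_i.$$

Finally, $\nu u_i=H\,\mathbb E_{d_\nu^{\pi_{i+1}}}\operatorname{err}_i$. Trajectories of $\pi_i$ and $\pi_{i+1}$ can be coupled to separate with probability at most $\eta$ per step. Their discounted state distributions thus differ by at most $\eta H$ in total variation. It follows that $\nu u_i\le H(\mathcal E_\nu+\epsilon_0+\eta H^2)$. Substituting $T_1=(K+1)T_0$ completes the proof. ∎
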